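# The Optimal Rate of Online Frank-Wolfe for Concave Losses, with Application to Orthogonal Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online orthogonal dictionary learning can be posed as the minimization of an expected concave loss over the spectral ball. After $t$ samples, the method of Xue and Lau reaches a Frank-Wolfe gap of $\mathcal O(\ln t/t^{1/4})$, and variance-reduced methods reach $\mathcal O(t^{-1/3})$. Neither guarantee uses concavity. This paper determines the optimal dimension-free rate for concave losses. We give a tuning-free algorithm that attains $\mathcal O(t^{-2/5})$ for smooth concave losses over any compact convex set. It reads one sample per time slot, stores no past data, and makes only $\mathcal O(t^{2/5})$ linear minimizations. We then prove a matching lower bound on a spectral ball. The bound holds for all randomized first-order algorithms, including those that have unlimited memory and revisit old samples. Without smoothness of the individual losses, the optimal rate is $\Theta(t^{-1/3})$. Both rates are cases of one complexity formula, which is tight in the noise level, smoothness, diameter and objective range.

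## I. Introduction

An orthogonal dictionary gives sparse codes at the cost of one matrix-vector product, which makes it attractive for small devices. It can be learned by maximizing a convex measure of sparsity, such as the $\ell_4$-norm [2] or the $\ell_3$-norm [3] of the codes. For streaming data, Xue and Lau [1] relaxed the orthogonal group to its convex hull and posed online orthogonal dictionary learning (ODL) as

$$
\underset{\boldsymbol D\in\mathbb B_{sp}(N,N)}{\text{minimize}}\quad \mathbb E_{\boldsymbol y\sim P}\big[-\|\boldsymbol D^{\mathrm T}\boldsymbol y\|_3^3\big].\tag{1}
$$

Their stochastic Frank-Wolfe method reaches a Frank-Wolfe gap of $\mathcal O(\ln t/t^{1/4})$ after $t$ mini-batches of fixed size.

That analysis treats (1) as a general smooth nonconvex problem. For this class, the exponent $1/4$ is also attained by mini-batching [4], and Buzaglo and Kornowski [5] have proved a matching lower bound for zero-respecting algorithms. When the individual losses are smooth, variance reduction gives the exponent $1/3$ [6]–[8]. As far as we know, this is the best dimension-free streaming rate available for concave losses over general convex sets.

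However, the loss in (1) is concave for every sample. The same structure appears in sparse principal component analysis and, after a lifting, in general dictionary learning. With exact gradients, concavity permits unit steps and improves the Frank-Wolfe rate from $k^{-1/2}$ to $k^{-1}$ in $k$ iterations [9], [10]. Variance reduction has been applied to the related difference-of-convex and expectation-maximization methods [11]–[13]. To our knowledge, those analyses rely on strong convexity or on a stable subproblem solution. Neither is available here, since a linear minimization can be discontinuous in its input.

We therefore ask how much concavity is worth when gradients must be estimated from a stream. The main contributions are as follows.

- **A Faster Online Algorithm:** For smooth concave losses over any compact convex set, we obtain the rate $\mathcal O(t^{-2/5})$ with no tuning and no stored samples. For Problem (1), every iterate is exactly orthogonal.
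- **A Matching Lower Bound:** Let $\sigma$ be the noise level, $L$ the smoothness of the losses, $R$ the diameter of the set and $\Delta$ the range of the objective. In the parameter range of Theorem 4, the number of gradient evaluations necessary and sufficient for a gap of $\epsilon$ is
$$
\Theta\left(\min\left\{\frac{\sigma\sqrt L\,R^2\Delta}{\epsilon^{5/2}},\ \frac{\sigma^2R^2\Delta}{\epsilon^{3}}\right\}\right).\tag{2}
$$
The lower bound holds on a known spectral ball against all randomized algorithms. In particular, the rate $t^{-1/2}$ of convex stochastic optimization is unattainable.
- **Applications:** The guarantee covers ODL for every bounded data distribution and for the Bernoulli-Gaussian model. It also covers sparse principal component analysis and general dictionary learning.

| Objective | Smoothness | Upper bound | Lower bound |
|---|---|---|---|
| Nonconvex | Expected loss | $t^{-1/4}$ [4]; $t^{-1/4}\ln t$ [1] | $t^{-1/4}$ [5] |
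| Nonconvex | Each loss | $t^{-1/3}$ [6]–[8] | |
| Concave | None, or expected loss | $t^{-1/3}$ (Theorem 2) | $t^{-1/3}$ (Theorem 4) |
| Concave | Each (concave) loss | $t^{-2/5}$ (Theorem 1) | $t^{-2/5}$ (Theorem 4) |

The algorithm combines known ingredients: the unit step of [9], [10], the recursive estimator of [14], [8], and the use of a Bregman divergence to bound a variance, as in convex variance reduction [15], [16]. The lower bound follows the hidden-direction approach of [17]–[19]. The hard functions in those works are not concave, so a new construction is needed.

Section II formulates the problem. Section III presents the algorithm and Section IV the lower bound. Section V gives further applications, and Section VI concludes. The longer proofs are in the appendices.

**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm. $\mathbb B_{sp}(N,r)$ is the set of $N\times r$ matrices with spectral norm at most one, and $\mathbb O(N)$ is the orthogonal group. $Polar(\boldsymbol A)=\boldsymbol U\boldsymbol V^{\mathrm T}$ for a full singular value decomposition $\boldsymbol A=\boldsymbol U\boldsymbol\Sigma\boldsymbol V^{\mathrm T}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c$ and $C$ denote positive absolute constants.

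## II. Signal Model and Problem Formulation

### A. Signal Model

Independent samples $\boldsymbol y_1,\boldsymbol y_2,\ldots$ from an unknown distribution $P$ arrive one per time slot. For ODL we consider two models.

- *Bounded model:* $P$ is arbitrary subject to $\|\boldsymbol y\|\le1$.
- *Bernoulli-Gaussian model:* $\boldsymbol y=\boldsymbol D^{true}\boldsymbol x$ with $\boldsymbol D^{true}\in\mathbb O(N)$. The entries of $\boldsymbol x$ are independent, and each is standard normal with probability $\theta$ and zero otherwise.

### B. Concave Formulation

We study

$$
\underset{\boldsymbol X\in\mathcal C}{\text{minimize}}\quad F(\boldsymbol X)=\mathbb E_{\boldsymbol y\sim P}[f(\boldsymbol X,\boldsymbol y)],\tag{3}
$$

where $\mathcal C$ is compact and convex. For a nondifferentiable loss, $\nabla f$ denotes a fixed measurable choice of supergradient. Write $\nabla F=\mathbb E\nabla f$ and

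$$
B(\boldsymbol X',\boldsymbol X)=F(\boldsymbol X)+\langle\nabla F(\boldsymbol X),\boldsymbol X'-\boldsymbol X\rangle-F(\boldsymbol X').
$$

**Assumption 1.** There are $R,\Delta,\sigma>0$ and $L\in(0,\infty]$ such that, for all $\boldsymbol X,\boldsymbol X'\in\mathcal C$:

1. (Bounded Set and Range) $\|\boldsymbol X-\boldsymbol X'\|\le R$ and $F(\boldsymbol X)-F(\boldsymbol X')\le\Delta$.
2. (Concavity) $B(\boldsymbol X',\boldsymbol X)\ge0$.
3. (Bounded Variance) $\mathbb E\|\nabla f(\boldsymbol X,\boldsymbol y)-\nabla F(\boldsymbol X)\|^2\le\sigma^2$.
4. (Co-coercivity) $\mathbb E\|\nabla f(\boldsymbol X',\boldsymbol y)-\nabla f(\boldsymbol X,\boldsymbol y)\|^2\le2L\,B(\boldsymbol X',\boldsymbol X)$.

The value $L=\infty$ means that the last condition is dropped.

**Lemma 1** (Smooth Concave Losses). *Conditions 2 and 4 hold if every $f(\cdot,\boldsymbol y)$ is concave and $L$-smooth on the whole space.*

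*Proof.* By [20, Theorem 2.1.5], a convex $L$-smooth function $h$ satisfies
$$\|\nabla h(\boldsymbol X')-\nabla h(\boldsymbol X)\|^2\le2L\big(h(\boldsymbol X')-h(\boldsymbol X)-\langle\nabla h(\boldsymbol X),\boldsymbol X'-\boldsymbol X\rangle\big).$$
Apply this to $h=-f(\cdot,\boldsymbol y)$ and take expectations. ∎

We use the same stationarity measure as [1].

**Definition 1** (Frank-Wolfe Gap). $g(\boldsymbol X)=\max_{\boldsymbol S\in\mathcal C}\langle\nabla F(\boldsymbol X),\boldsymbol X-\boldsymbol S\rangle$.

## III. Online Concave Frank-Wolfe Algorithm

### A. ConcaveSFW for General Online Concave Minimization

> **Algorithm 1: ConcaveSFW**
>
> *Initialization:* $\boldsymbol X_0=\boldsymbol X_1\in\mathcal C$, $\boldsymbol G_0=\boldsymbol 0$, $\rho_1=1$.
>
> For rounds $k=1,2,\ldots$:
>
> 1. *Gradient Approximation:* Over the next $M_k$ samples $\boldsymbol y$, accumulate
> $$\boldsymbol G_k=(1-\rho_k)\boldsymbol G_{k-1}+\frac1{M_k}\sum_{\boldsymbol y}\big[\nabla f(\boldsymbol X_k,\boldsymbol y)-(1-\rho_k)\nabla f(\boldsymbol X_{k-1},\boldsymbol y)\big].$$
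> 2. *Linear Minimization Oracle (LMO):* $\boldsymbol X_{k+1}\in\arg\min_{\boldsymbol S\in\mathcal C}\langle\boldsymbol G_k,\boldsymbol S\rangle$.

*1) Computational Efficiency:* Each sample is used for two gradient evaluations and then discarded. The memory is a constant number of copies of the variable, whatever the value of $M_k$. The LMO is called once per round. The randomly selected outputs used below need one more copy, maintained by reservoir sampling.

*2) Theoretical Effectiveness:* Write $B_k=B(\boldsymbol X_{k+1},\boldsymbol X_k)$ and $e_k=\mathbb E\|\boldsymbol G_k-\nabla F(\boldsymbol X_k)\|^2$.

**Lemma 2** (Descent and Estimation Error). *Under Assumption 1,*

$$
\mathbb E\,g(\boldsymbol X_k)+\mathbb EB_k\le\mathbb E[F(\boldsymbol X_k)-F(\boldsymbol X_{k+1})]+R\sqrt{e_k},\tag{4}
$$

$$
e_k\le(1-\rho_k)^2e_{k-1}+\frac{2\rho_k^2\sigma^2+4L\,\mathbb EB_{k-1}}{M_k}.\tag{5}
$$

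*The term containing $L$ is absent when $\rho_k=1$.*

*Proof.* See Appendix B. ∎

The iterates may jump across the whole set, so the usual argument that small steps keep the estimator accurate does not apply. Lemma 2 replaces it. A jump harms the estimator only through $B_k$, and the same $B_k$ is gained as extra descent. The total harm is therefore limited by the range of $F$.

**Theorem 1** (Tuning-Free Convergence). *Let Assumption 1 hold with $L<\infty$, and set $\rho_k=\min\{1,3/\sqrt k\}$ and $M_k=\lceil k^{3/2}\rceil$. Let $K$ be the number of rounds completed after $t\ge1$ samples. Let $\hat{\boldsymbol X}_t=\boldsymbol X_k$ with probability proportional to $k$, for $1\le k\le K$. Then $K\le1.5\,t^{2/5}$ and*

$$
\mathbb E\,g(\hat{\boldsymbol X}_t)\le\frac{2(\Delta+5\sigma R+2LR^2)}{t^{2/5}}.
$$

*Proof.* See Appendix B. ∎

When the parameters are known, the dependence on them can be optimized. For a target accuracy $\epsilon>0$, define

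$$
\rho=\min\{1,\sqrt{L\epsilon}/\sigma\}.\tag{6}
$$

**Theorem 2** (Complexity Upper Bound). *Let Assumption 1 hold. Set $M_1=\lceil16\sigma^2R^2/\epsilon^2\rceil$, and for $k\ge2$ set $\rho_k=\rho$ and $M_k=\lceil16\rho\sigma^2R^2/\epsilon^2\rceil$. Let $\hat{\boldsymbol X}$ be chosen uniformly from the first $K=\lceil2\Delta/\epsilon\rceil$ iterates. Then $\mathbb E\,g(\hat{\boldsymbol X})\le\epsilon$, and the number of samples is at most*

$$
1+\frac{2\Delta}\epsilon+\frac{16\sigma^2R^2}{\epsilon^2}+\frac{32\rho\,\sigma^2R^2\Delta}{\epsilon^3}.\tag{7}
$$

*Proof.* See Appendix B. ∎

For $\rho=1$ the method is plain mini-batching. In that case the new result is the lower bound of Section IV.

### B. ConcaveSFW for the Online ODL Problem

*1) Computational Efficiency:* For Problem (1), the sampled gradient is $-3\boldsymbol y(|\boldsymbol D^{\mathrm T}\boldsymbol y|\odot\boldsymbol D^{\mathrm T}\boldsymbol y)^{\mathrm T}$, where $\odot$ is the entrywise product. Step 2 becomes $\boldsymbol D_{k+1}=Polar(-\boldsymbol G_k)$. Starting from an orthogonal matrix, all iterates are orthogonal. The memory and the work per sample are $\mathcal O(N^2)$, apart from $\mathcal O(t^{2/5})$ polar decompositions in total.

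*2) Theoretical Effectiveness:* It remains to verify Assumption 1.

**Lemma 3** (The ODL Problem Satisfies Assumption 1). *For Problem (1) we may take $R=2\sqrt N$, together with:*

1. *$\Delta=1$, $\sigma=3$ and $L=6$ in the bounded model;*
2. *$\Delta=2N$, $\sigma=12N$ and $L=CN$ in the Bernoulli-Gaussian model, for every $\theta$.*

*Proof.* See Appendix C. ∎

**Theorem 3** (Convergence for Online ODL). *In the bounded model, an expected gap of $\epsilon\le1$ is reached in one pass over $\mathcal O(N\epsilon^{-5/2})$ samples. In the Bernoulli-Gaussian model, the tuning-free schedule gives $\mathbb E\,g(\hat{\boldsymbol D}_t)\le CN^2t^{-2/5}$ for all $t\ge1$.*

*Proof.* Apply Theorems 2 and 1 with the constants of Lemma 3. ∎

For comparison, the bound in [1, Theorem 3] has order $N^{7/2}\ln t/t^{1/4}$ for fixed $\theta$.

## IV. Optimality of the Convergence Rate

### A. Oracle Model and Lower Bound

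An algorithm knows $\mathcal C$ and all parameters. It may be randomized and may use unlimited memory and computation. A *query* is an adaptively chosen pair $(\boldsymbol X,i)$ with $\boldsymbol X\in\mathcal C$. The answer is $f(\boldsymbol X,\boldsymbol y_i)$ and $\nabla f(\boldsymbol X,\boldsymbol y_i)$. A sample index may be used any number of times. The output is a point $\hat{\boldsymbol X}\in\mathcal C$.

**Theorem 4** (Complexity Lower Bound). *There is an absolute constant $c\in(0,1)$ with the following property. Let $\sigma,R,\Delta,\epsilon>0$ and $L\in(0,\infty]$ satisfy*

$$
L\ge\max\Big\{\frac\Delta{R^2},\frac{\sigma^2}\Delta\Big\},\qquad\epsilon\le c\min\Big\{\Delta,\frac{\sigma^2R^2}\Delta\Big\}.\tag{8}
$$

*Then there is an $N$ such that the following holds on $\mathcal C=\frac R{\sqrt{12}}\mathbb B_{sp}(N,3)$. For every algorithm making at most $c\rho\sigma^2R^2\Delta/\epsilon^3$ queries, some instance satisfying Assumption 1 has $\mathbb E\,g(\hat{\boldsymbol X})>\epsilon$.*

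*In this instance, every loss is concave and $L$-smooth on the whole space, and $F$ is $(\Delta/R^2)$-smooth.*

*Proof.* See Appendix G. ∎

Under (8) we have $\rho\ge\rho^2\ge\max\{\epsilon/\Delta,\epsilon\Delta/(\sigma R)^2\}$, so the last term of (7) dominates. Theorems 2 and 4 therefore give the complexity (2).

**Remark 1** (The Two Exponents). Taking $\sigma=R=\Delta=L=1$ shows that $2/5$ is the optimal exponent for smooth concave losses. Taking $L=\infty$ shows that $1/3$ is optimal if only $F$ is required to be smooth, as in the assumptions of [1].

**Remark 2** (Scope). The dimension $N$ grows polynomially in $1/\epsilon$. Theorem 4 concerns the worst case over concave losses. It does not claim that the particular loss in (1) is equally hard.

### B. Construction of the Hard Instance

We build a convex function $h$ to be maximized over three Euclidean unit balls. The loss will be a rescaling of $-h$.

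*1) Parameters:* Let $\alpha>0$ be a sufficiently small absolute constant. The constants $C$ below do not depend on $\alpha$. Let

$$
\lambda\ge1,\qquad1/\lambda\le\kappa\le\lambda,\qquad0<s\le\alpha^4/\lambda.\tag{9}
$$

These represent the smoothness, the range and the accuracy. Set

$$
\delta=\sqrt{\frac s\lambda},\quad\eta=\sqrt{\frac s\kappa},\quad\eta_0=\frac{\alpha\eta}8,\quad\ell=\sqrt{\frac\delta{\alpha\kappa}},\quad T=\Big\lfloor\frac1{144\ell^2}\Big\rfloor.
$$

From (9) we get $\ell^{-2}\ge1/\alpha$ and

$$
s\le\alpha^2\delta,\quad\delta\le\frac{\alpha^2}\lambda,\quad\eta\le\ell,\quad\delta T\le\kappa,\quad T\ge\frac{\alpha\kappa}{288}\sqrt{\frac\lambda s}.\tag{10}
$$

*2) Variables and Samples:* Let $d\ge s^{-2}$ be a large integer. The three unit balls contain the vectors $\boldsymbol x$, $(\boldsymbol w,w_*)$ and $(\boldsymbol z,z_*)$. Here $w_*$ and $z_*$ are scalars, and

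$$
\boldsymbol x=(\boldsymbol x_1,\ldots,\boldsymbol x_T),\quad\boldsymbol w=(\boldsymbol w_0,\ldots,\boldsymbol w_{T-1}),\quad\boldsymbol z=(\boldsymbol z_1,\ldots,\boldsymbol z_T)
$$

consist of blocks in $\mathbb R^d$. A vector placed in one block is identified with its extension by zeros.

An instance is specified by hidden unit vectors $\boldsymbol u_1,\ldots,\boldsymbol u_T$ and $\boldsymbol v_0,\ldots,\boldsymbol v_T$ in the cube $\{\pm d^{-1/2}\}^d$. Write

$$
a_j=\langle\boldsymbol v_j,\boldsymbol w_j\rangle,\qquad b_j=\langle\boldsymbol u_j,\boldsymbol x_j\rangle,\qquad\tau_j=\langle\boldsymbol v_j,\boldsymbol z_j\rangle.
$$

A sample is $\boldsymbol\xi=(\boldsymbol\xi_1,\ldots,\boldsymbol\xi_T)$. Its coordinates are independent and take values $\pm d^{-1/2}$, with $\mathbb E\boldsymbol\xi_j=s\boldsymbol u_j$. Hence, for every fixed $\boldsymbol e$,

$$
\mathbb E\langle\boldsymbol\xi_j,\boldsymbol e\rangle^2\le(s^2+1/d)\|\boldsymbol e\|^2\le2s^2\|\boldsymbol e\|^2.\tag{11}
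$$

*3) Building Blocks:* Fix the following functions.

- $\chi$ is infinitely differentiable, equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$, and has $0\le\chi'\le5$. Its primitive $\psi(r)=\int_{-\infty}^r\chi$ is convex.
- $\omega$ is infinitely differentiable, nondecreasing and constant near $\pm\infty$. It satisfies $|\omega|\le2$ and $\omega(r)=r$ on $[-1,1]$.
- $\Psi$ is the convex function with $\Psi(0)=0$ and $\Psi'(r)=8\min\{(r-\eta_0)_+,\ell\}$.
- $Q$ is the radial function with $Q(\boldsymbol 0)=0$ and $\nabla Q(\boldsymbol w)=\Lambda(\min\{\|\boldsymbol w\|,4/5\})\,\boldsymbol w$, where $\Lambda(r)=(1-r^2)^{-1/2}$. Since $(r\Lambda)'=\Lambda^3$ and $\Lambda(4/5)=5/3$, it is $1$-strongly convex and $5$-smooth.

Put $p_0=1$, $p_{T+1}=0$, and $p_j=\chi(\tau_j/\ell)$ for $1\le j\le T$. Define $h=h_1+h_2+h_3+h_4$ and $H=\mathbb E_{\boldsymbol\xi}h$, where

$$
\begin{aligned}
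h_1&=\frac s{40}\|\boldsymbol x\|^2+\frac6\lambda\big(Q(\boldsymbol w)+w_*\big)+\kappa\Big(z_*+\frac{\|\boldsymbol z\|^2}8+\sum_{j=1}^T\Psi(\tau_j)\Big),\\
h_2&=\delta\sum_{j=0}^{T-1}(p_j-p_{j+1})\,\omega(a_j),\\
h_3&=\frac1\lambda\sum_{j=1}^T\Big[\psi\big(a_{j-1}+\lambda\langle\boldsymbol\xi_j,\boldsymbol x_j\rangle\big)-\psi(a_{j-1})\Big],\\
h_4&=\alpha s\sum_{j=1}^T\big(\chi(b_j)+p_{j+1}\big)\,\omega(\tau_j/\eta).
\end{aligned}
$$

*4) Mechanism:* The vector $\boldsymbol z$ records which of the $T$ stages are complete. Suppose the first $j$ are complete.

1. The term $h_2$ moves $\boldsymbol w$ toward $\boldsymbol v_j$. Because $Q$ cancels the curvature of the sphere, this move of constant length gains only about $\delta$ in value.
2. The position of $\boldsymbol w$ opens one gate in $h_3$, which exposes the noisy signal $\boldsymbol\xi_{j+1}$.
3. The mean of this signal pulls $\boldsymbol x$ toward $\boldsymbol u_{j+1}$. Finding that direction takes about $s^{-2}$ queries.
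4. Once $\boldsymbol x$ is there, $h_4$ completes stage $j+1$.

There is room for about $\kappa/\delta$ stages, so the total cost is about $\kappa\sqrt\lambda\,s^{-5/2}$. The next three lemmas make this precise.

**Lemma 4** (Regularity). *There is an absolute constant $C_0\ge1$ such that every $h(\cdot,\boldsymbol\xi)$ is convex and $C_0\lambda$-smooth, and $H$ is $C_0\kappa$-smooth. On the product of the balls, $H$ has range at most $C_0\kappa$ and $\nabla h$ has variance at most $C_0^2$.*

*Proof.* See Appendix D. ∎

**Lemma 5** (No Early Stationary Point). *At every feasible point with $|\tau_T|<\eta_0$, the Frank-Wolfe gap of $-H$ exceeds $\alpha^3s$.*

*Proof.* See Appendix E. ∎

**Lemma 6** (Slow Discovery). *Let $q=\lfloor s^{-2}/1024\rfloor$, and draw the hidden vectors independently and uniformly from the cube. For $d$ sufficiently large in terms of $\lambda,\kappa,s$, the output of any algorithm making fewer than $Tq$ queries has $|\tau_T|<\eta_0$ with probability at least $1/2$.*

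*Proof.* See Appendix F. ∎

## V. Application Examples

In these examples, $P$ is arbitrary subject to $\|\boldsymbol y\|\le1$.

*1) Example 1 (Direct Minimization of the Compression Error):* Suppose a device keeps the $k_0$ largest coefficients of each sample. On $\mathbb O(N)$, its squared error is $\|\boldsymbol y\|^2+f(\boldsymbol D,\boldsymbol y)$, where

$$
f(\boldsymbol D,\boldsymbol y)=-\max_{|I|=k_0}\sum_{i\in I}(\boldsymbol D^{\mathrm T}\boldsymbol y)_i^2.
$$

This loss is concave and nonsmooth, with $\Delta=1$ and $\sigma=2$ on the spectral ball. Theorem 2 gives a gap of $\epsilon\le1$ from $\mathcal O(N\epsilon^{-3})$ samples.

*2) Example 2 (Sparse Principal Component Analysis):* Consider minimizing $-\mathbb E\langle\boldsymbol z,\boldsymbol y\rangle^2+\mu J(\boldsymbol z)$ over the unit ball, where $\mu>0$ and $J$ is a continuous convex penalty with values in $[0,1]$. As in [10], lift to the set $\{(\boldsymbol z,r):\|\boldsymbol z\|\le1,\ J(\boldsymbol z)\le r\le1\}$. The loss $-\langle\boldsymbol z,\boldsymbol y\rangle^2+\mu r$ is concave and $2$-smooth. Theorem 1 bounds the lifted gap by $C(1+\mu)t^{-2/5}$ in every dimension.

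*3) Example 3 (General Online Dictionary Learning [21]):* Let $\mathcal C$ be the convex hull of the pairs $(\boldsymbol D,\boldsymbol D^{\mathrm T}\boldsymbol D)$, where the columns of $\boldsymbol D$ have norm at most one. For $\boldsymbol X=(\boldsymbol D,\boldsymbol A)\in\mathcal C$ and $\mu_1,\mu_2>0$, let

$$
f(\boldsymbol X,\boldsymbol y)=\min_{\boldsymbol x}\ \tfrac12\|\boldsymbol y\|^2-\boldsymbol y^{\mathrm T}\boldsymbol D\boldsymbol x+\tfrac12\boldsymbol x^{\mathrm T}\boldsymbol A\boldsymbol x+\mu_1\|\boldsymbol x\|_1+\tfrac{\mu_2}2\|\boldsymbol x\|^2.
$$

This is concave in $\boldsymbol X$, with supergradient $(-\boldsymbol y\boldsymbol x^{\mathrm T},\tfrac12\boldsymbol x\boldsymbol x^{\mathrm T})$ at the optimal code $\boldsymbol x$. Since $\boldsymbol A\succeq\boldsymbol D^{\mathrm T}\boldsymbol D$ on $\mathcal C$, we have $\|\boldsymbol x\|^2\le1/\mu_2$.

Let $\boldsymbol x$ and $\boldsymbol x'$ be the codes at $\boldsymbol X$ and $\boldsymbol X'$. The squared difference of the supergradients is at most $(1+1/\mu_2)\|\boldsymbol x-\boldsymbol x'\|^2$. Strong convexity in the code gives $B(\boldsymbol X',\boldsymbol X)\ge\frac{\mu_2}2\mathbb E\|\boldsymbol x-\boldsymbol x'\|^2$. Thus Assumption 1 holds with $L=(1+1/\mu_2)/\mu_2$, and the rate is $\mathcal O(t^{-2/5})$.

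To make the LMO the usual convex dictionary update, pass it a copy of $\boldsymbol G_k$ whose second component is projected onto the positive semidefinite cone. The projection does not increase the distance to $\nabla F(\boldsymbol X_k)$, so (4) still holds.

## VI. Conclusion

We have determined the dimension-free first-order complexity of reaching a small Frank-Wolfe gap for expected concave losses. The optimal rate is $t^{-2/5}$ for smooth losses and $t^{-1/3}$ otherwise. A one-pass algorithm attains both rates, and revisiting samples does not reduce the worst-case number of gradient evaluations. For online ODL, this improves the rate of [1] while using far fewer polar decompositions. The guarantees concern stationarity, not recovery of the true dictionary. It remains open whether the special form of the loss in (1) allows a faster distribution-free rate with $\mathcal O(N^2)$ memory.

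## Appendix A: Auxiliary Lemmas

**Lemma 7.** *If $\|\boldsymbol p\|\le1$ and $\boldsymbol g\ne\boldsymbol 0$, then*

$$
\max_{\|\boldsymbol p'\|\le1}\langle\boldsymbol g,\boldsymbol p'-\boldsymbol p\rangle\ge\frac{\|\boldsymbol g\|}2\Big\|\boldsymbol p-\frac{\boldsymbol g}{\|\boldsymbol g\|}\Big\|^2.
$$

*Proof.* The left side is $\|\boldsymbol g\|-\langle\boldsymbol g,\boldsymbol p\rangle$. Expand the square and use $\|\boldsymbol p\|\le1$. ∎

**Lemma 8** (Hoeffding [22]). *If independent variables $Z_i$ lie in intervals of lengths $l_i$, then $\mathbb P(|\sum_i(Z_i-\mathbb EZ_i)|\ge r)\le2\exp(-2r^2/\sum_il_i^2)$. In particular, if $\boldsymbol\zeta\in\{\pm d^{-1/2}\}^d$ has independent coordinates and $\|\boldsymbol e\|\le1$, then*
$$\mathbb P(|\langle\boldsymbol\zeta-\mathbb E\boldsymbol\zeta,\boldsymbol e\rangle|\ge r)\le2e^{-dr^2/2}.$$

## Appendix B: Proofs of Lemma 2 and Theorems 1 and 2

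**Proof of Lemma 2.** Let $\boldsymbol E_k=\boldsymbol G_k-\nabla F(\boldsymbol X_k)$, and let $\boldsymbol S$ attain $g(\boldsymbol X_k)$. Since $\langle\boldsymbol G_k,\boldsymbol X_{k+1}-\boldsymbol S\rangle\le0$,

$$
\langle\nabla F(\boldsymbol X_k),\boldsymbol X_k-\boldsymbol X_{k+1}\rangle\ge g(\boldsymbol X_k)-R\|\boldsymbol E_k\|.
$$

The left side equals $F(\boldsymbol X_k)-F(\boldsymbol X_{k+1})-B_k$. Taking expectations gives (4).

Put $\boldsymbol n(\boldsymbol X,\boldsymbol y)=\nabla f(\boldsymbol X,\boldsymbol y)-\nabla F(\boldsymbol X)$. Then $\boldsymbol E_k-(1-\rho_k)\boldsymbol E_{k-1}$ is the average of the $M_k$ terms

$$
\rho_k\boldsymbol n(\boldsymbol X_k,\boldsymbol y)+(1-\rho_k)\big[\boldsymbol n(\boldsymbol X_k,\boldsymbol y)-\boldsymbol n(\boldsymbol X_{k-1},\boldsymbol y)\big].
$$

Given the earlier rounds, these terms are independent and centered. By Conditions 3 and 4, each has second moment at most $2\rho_k^2\sigma^2+4LB_{k-1}$. The bracket does not contribute when $\rho_k=1$. This gives (5). ∎

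**Proof of Theorem 1.** Bernoulli's inequality gives $1-\rho_k\le(1-1/k)^{5/2}$. Also, $k\rho_k^2\le9$, and $\rho_k\sqrt{k-1}\ge1$ for $k\ge2$. Multiplying (5) by $k^{5/2}$ yields

$$
k^{5/2}e_k\le\big[(k-1)^{5/2}-(k-1)^2\big]e_{k-1}+18\sigma^2+4Lk\,\mathbb EB_{k-1}.
$$

Let $W=\sum_{k=1}^Kk\,\mathbb EB_k$. Summing, and using $B_0=0$, gives

$$
\sum_{k=1}^Kk^2e_k\le18\sigma^2K+8LW.
$$

By Cauchy-Schwarz and the arithmetic-geometric mean inequality,

$$
R\sum_{k=1}^Kk\sqrt{e_k}\le5\sigma RK+\sqrt{8LR^2KW}\le5\sigma RK+2LR^2K+W.
$$

Moreover,
$$\sum_{k=1}^Kk[F(\boldsymbol X_k)-F(\boldsymbol X_{k+1})]=\sum_{k=1}^K[F(\boldsymbol X_k)-F(\boldsymbol X_{K+1})]\le K\Delta.$$
Multiply (4) by $k$ and sum. The term $W$ cancels, leaving

$$
\sum_{k=1}^Kk\,\mathbb E\,g(\boldsymbol X_k)\le K(\Delta+5\sigma R+2LR^2).
$$

Hence $\mathbb E\,g(\hat{\boldsymbol X}_t)\le2(\Delta+5\sigma R+2LR^2)/(K+1)$.

Finally, $\frac25n^{5/2}\le\sum_{k\le n}M_k\le n^{5/2}$. The first inequality is an integral comparison. The second follows from $M_1=1$ and $k^{5/2}-(k-1)^{5/2}\ge k^{3/2}+1$ for $k\ge2$. Therefore $K+1>t^{2/5}$ and $K\le(5t/2)^{2/5}\le1.5\,t^{2/5}$. ∎

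**Proof of Theorem 2.** Let $\bar g$, $\bar B$ and $\bar e$ be the averages of $\mathbb E\,g(\boldsymbol X_k)$, $\mathbb EB_k$ and $e_k$ over $1\le k\le K$. By (4),

$$
\bar g+\bar B\le\epsilon/2+R\sqrt{\bar e}.\tag{12}
$$

If $\rho=1$, then (5) gives $R^2\bar e\le\epsilon^2/8$, so $\bar g\le\epsilon$.

Otherwise $\rho^2\sigma^2=L\epsilon$. Unrolling (5) and summing the geometric series gives

$$
R^2\bar e\le R^2\Big(\frac{2\sigma^2}{M_1}+\frac{2\rho\sigma^2}{M_2}+\frac{4L\bar B}{\rho M_2}\Big)\le\frac{\epsilon^2}4+\frac{\epsilon\bar B}4\le\Big(\frac\epsilon2+\frac{\bar B}4\Big)^2.
$$

With (12), this gives $\bar g\le\epsilon$. The number of samples is $M_1+(K-1)M_2$, which is at most (7). ∎

## Appendix C: Proof of Lemma 3

Every feasible matrix has Frobenius norm at most $\sqrt N$, so $R=2\sqrt N$ is valid. Let $\phi(r)=|r|^3$, $\boldsymbol a=\boldsymbol D^{\mathrm T}\boldsymbol y$ and $\boldsymbol b=\boldsymbol D'^{\mathrm T}\boldsymbol y$. With $B_\phi(b,a)=\phi(b)-\phi(a)-\phi'(a)(b-a)$, we have

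$$
\|\nabla f(\boldsymbol D',\boldsymbol y)-\nabla f(\boldsymbol D,\boldsymbol y)\|^2=\|\boldsymbol y\|^2\sum_i\big(\phi'(b_i)-\phi'(a_i)\big)^2,\qquad B(\boldsymbol D',\boldsymbol D)=\sum_i\mathbb EB_\phi(b_i,a_i).
$$

*Bounded model.* Since $\|\boldsymbol a\|\le1$, we have $-1\le f\le0$ and $\|\nabla f\|\le3$. On $[-1,1]$, $\phi$ agrees with a convex $6$-smooth function on $\mathbb R$. The inequality in the proof of Lemma 1 gives $(\phi'(b)-\phi'(a))^2\le12B_\phi(b,a)$, so $L=6$ is valid.

*Bernoulli-Gaussian model.* Condition on the support of the code. Then $\boldsymbol y$ is a centered Gaussian vector with covariance at most $\boldsymbol I$. For centered jointly Gaussian scalars, Hölder's inequality gives

$$
\mathbb E[Z_1^2Z_2^2Z_3^2]\le15\,\mathbb EZ_1^2\,\mathbb EZ_2^2\,\mathbb EZ_3^2.
$$

Thus $\mathbb E\|\nabla f\|^2=9\sum_i\mathbb E[\|\boldsymbol y\|^2a_i^4]\le135N^2$. Also $\mathbb E\|\boldsymbol a\|_3^3\le2N$.

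Fix $i$, drop the index, and put $u=b-a$. We have $|\phi'(b)-\phi'(a)|\le3(|a|+|b|)|u|$. Taylor's formula gives

$$
B_\phi(b,a)=6u^2\int_0^1(1-r)\,|(1-r)a+rb|\,dr\ge c(|a|+|b|)u^2,
$$

because the integral is a norm in $(a,b)$.

Writing $u$ as a multiple of $a$ plus an independent variable shows that $\mathbb E[|a|u^2]\ge\mathbb E|a|\,\mathbb Eu^2$. Since $\mathbb Ea^2\le1$, we also have $\mathbb Ea^2\le\sqrt{\pi/2}\,\mathbb E|a|$. Therefore

$$
\mathbb E[\|\boldsymbol y\|^2a^2u^2]\le15N\,\mathbb Ea^2\,\mathbb Eu^2\le CN\,\mathbb E[|a|u^2].
$$

The same holds with $b$ in place of $a$. Summing over $i$ and averaging over supports proves Condition 4 with $L=CN$. ∎

## Appendix D: Proof of Lemma 4

*Convexity.* The sequences $(a_j)$, $(b_j)$ and $(\tau_j)$ are coordinates of $\boldsymbol w$, $\boldsymbol x$ and $\boldsymbol z$ along orthonormal vectors.

View $h_2/\delta$ as a function of the variables $a_j$ and $\tau_j/\ell$, and $h_4/(\alpha s)$ as a function of $b_j$ and $\tau_j/\eta$. Each summand involves at most three variables and has bounded second derivatives, since $\eta\le\ell$. Each variable occurs in at most two summands of each sum. Hence the second derivative of $h_2+h_4$ in a direction $(\dot{\boldsymbol x},\dot{\boldsymbol w},\dot{\boldsymbol z})$ has absolute value at most

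$$
C\delta\Big(\|\dot{\boldsymbol w}\|^2+\frac{\|\dot{\boldsymbol z}\|^2}{\ell^2}\Big)+C\alpha s\Big(\|\dot{\boldsymbol x}\|^2+\frac{\|\dot{\boldsymbol z}\|^2}{\eta^2}\Big)\le C\alpha\Big(s\|\dot{\boldsymbol x}\|^2+\frac{\|\dot{\boldsymbol w}\|^2}\lambda+\kappa\|\dot{\boldsymbol z}\|^2\Big).\tag{13}
$$

The second derivative of $h_3$ lies between

$$
-\frac5\lambda\|\dot{\boldsymbol w}\|^2\qquad\text{and}\qquad\frac{10}\lambda\|\dot{\boldsymbol w}\|^2+10\lambda\sum_j\langle\boldsymbol\xi_j,\dot{\boldsymbol x}_j\rangle^2.\tag{14}
$$

The function $h_1$ is the sum of a convex function and a quadratic whose second derivative is
$$\frac s{20}\|\dot{\boldsymbol x}\|^2+\frac6\lambda\|\dot{\boldsymbol w}\|^2+\frac\kappa4\|\dot{\boldsymbol z}\|^2.$$
For small $\alpha$, this outweighs (13) and the negative part of (14). So $h$ is convex.

*Smoothness.* Since $s\le1/\lambda\le\kappa$, the sum $h_1+h_2+h_4$ is $C\kappa$-smooth. By (14), $h_3$ is $C\lambda$-smooth, and therefore so is $h$. By (11) and (14), $\mathbb Eh_3$ is smooth with constant $C(1/\lambda+\lambda s^2)\le C\kappa$.

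*Range and variance.* We have $\chi(r)\le4|r|$, $\psi(r)\le2r^2$ and $\Psi(r)\le4r^2$. At a feasible point, (11) gives

$$
\sum_j\mathbb E\big(a_{j-1}+\lambda\langle\boldsymbol\xi_j,\boldsymbol x_j\rangle\big)^2\le2+4\lambda^2s^2\le6.
$$

Thus $|h_1|\le C\kappa$, $|h_2|+|h_4|\le C\delta T\le C\kappa$, and $\mathbb E|h_3|\le C/\lambda\le C\kappa$. This bounds the range.

Only $h_3$ is random, and

$$
\begin{aligned}
\nabla_{\boldsymbol x_j}h_3&=\chi\big(a_{j-1}+\lambda\langle\boldsymbol\xi_j,\boldsymbol x_j\rangle\big)\,\boldsymbol\xi_j,\\
\nabla_{\boldsymbol w_{j-1}}h_3&=\frac1\lambda\Big[\chi\big(a_{j-1}+\lambda\langle\boldsymbol\xi_j,\boldsymbol x_j\rangle\big)-\chi(a_{j-1})\Big]\boldsymbol v_{j-1}.
\end{aligned}\tag{15}
$$

Hence $\mathbb E\|\nabla h_3\|^2\le96+25$. ∎

## Appendix E: Proof of Lemma 5

From (11), (15), the bound $\chi'\le5$ and Cauchy-Schwarz, every feasible point satisfies

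$$
\Big\|\mathbb E\nabla_{\boldsymbol x}h_3-s\sum_j\chi(a_{j-1})\boldsymbol u_j\Big\|\le10\lambda s^2,\qquad\|\mathbb E\nabla_{\boldsymbol w}h_3\|\le8s.\tag{16}
$$

Suppose that $|\tau_T|<\eta_0$ and that the gap is at most $\alpha^3s$. The gap is a sum of three nonnegative terms, one for each ball. Each is therefore at most $\alpha^3s$.

**Step 1: The completed stages form an initial segment.** Put $A_j=\chi(b_j)+p_{j+1}\in[0,2]$. The gradient of $H$ in $(\boldsymbol z,z_*)$ is $\kappa(\boldsymbol z/4+\sum_jJ_j\boldsymbol v_j,\ 1)$, where

$$
J_j=\Psi'(\tau_j)+\alpha\eta A_j\,\omega'(\tau_j/\eta)+r_j.
$$

The remainder $r_j$ comes from differentiating $p_j$ in $h_2$ and $h_4$. It vanishes unless $\ell/4<\tau_j<\ell/2$, and

$$
|r_j|\le\frac{C(\delta+\alpha s)}{\kappa\ell}\le C\alpha\ell\le\frac\ell8.
$$

Thus $|J_j|\le9\ell$. Since $9\ell\sqrt T\le3/4$, the gradient has norm $\kappa n_z$ with $1\le n_z\le\sqrt2$.

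By Lemma 7, $(\boldsymbol z,z_*)$ is within $\sqrt{2\alpha^3}\,\eta$ of the normalized gradient. Take the component along $\boldsymbol v_j$ and set $\nu=n_z-1/4\in[3/4,2]$. This gives

$$
|\nu\tau_j-J_j|\le2\alpha^{3/2}\eta\le\eta_0.\tag{17}
$$

If $\tau_j<0$, then $J_j\ge0$, so (17) gives $|\tau_j|\le2\eta_0$.

If $2\eta_0\le\tau_j\le\ell$, then $\Psi'(\tau_j)\ge4\tau_j$ and $r_j\ge-\tau_j/2$. This gives $J_j-\nu\tau_j\ge3\eta_0$, contradicting (17).

Hence each index is either *off*, meaning $|\tau_j|\le2\eta_0$ and $p_j=0$, or *on*, meaning $\tau_j>\ell$ and $p_j=1$. For an off index, $J_j=8\eta_0A_j$, while (17) gives $J_j\le5\eta_0$. Consequently,

$$
A_j\ge1\quad\Longrightarrow\quad j\text{ is on}.\tag{18}
$$

In particular, if $j+1$ is on then so is $j$. Since $T$ is off, the on indices are exactly $1,\ldots,m$ for some $0\le m<T$.

**Step 2: Exactly one gate is open.** By Step 1, $\nabla_{\boldsymbol w}h_2=\delta\boldsymbol v_m$. Put $\beta=\lambda\delta/6$ and $\gamma=\Lambda(\min\{\|\boldsymbol w\|,4/5\})$. By (16) and (10), the gradient of $H$ in $(\boldsymbol w,w_*)$ is

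$$
\frac6\lambda\big(\gamma\boldsymbol w+\boldsymbol k,\ 1\big),\qquad\text{where }\|\boldsymbol k-\beta\boldsymbol v_m\|\le8\alpha^2\beta\le\frac\beta{100}.
$$

Let $n_w=\|(\gamma\boldsymbol w+\boldsymbol k,1)\|\in[1,3]$ and $\tilde{\boldsymbol w}=(\gamma\boldsymbol w+\boldsymbol k)/n_w$. Then $n_w=\Lambda(\|\tilde{\boldsymbol w}\|)$. Lemma 7 gives

$$
n_w\|\boldsymbol w-\tilde{\boldsymbol w}\|\le\sqrt{\alpha^3\lambda s}=6\alpha^{3/2}\beta\le\frac\beta{100}.
$$

Therefore

$$
\|(n_w-\gamma)\boldsymbol w-\beta\boldsymbol v_m\|\le\beta/50,\tag{19}
$$

and in particular $|n_w-\gamma|\ge0.98\beta$.

The function $\Lambda$ is increasing and $27$-Lipschitz on the interval where $r\ge0$ and $\Lambda(r)\le3$. If $\|\boldsymbol w\|\le4/5$, this would give $|n_w-\gamma|\le0.27\beta$, a contradiction. So $\|\boldsymbol w\|>4/5$, and then $n_w-\gamma\ge-0.27\beta$. It follows that $n_w-\gamma>0$.

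By (19), $\boldsymbol w$ is thus a positive multiple of a vector within $0.02$ of $\boldsymbol v_m$. Hence

$$
a_m\ge\frac45\cdot\frac{0.98}{1.02}>\frac12,\qquad|a_j|\le\frac{0.02}{0.98}<\frac14\quad(j\ne m).
$$

So $\chi(a_m)=1$ and $\chi(a_j)=0$ for all other $j$.

**Step 3: The next stage must be complete.** At most $16$ indices have $b_j>1/4$, so $\|\nabla_{\boldsymbol x}h_4\|\le40\alpha s$. By (16) and Step 2,

$$
\|\nabla_{\boldsymbol x}H-s\boldsymbol u_{m+1}\|\le\frac s{20}+40\alpha s+10\lambda s^2\le\frac s{10}.
$$

Testing the gap in the $\boldsymbol x$-ball at the feasible point $\boldsymbol u_{m+1}$ gives

$$
\alpha^3s\ge\langle\nabla_{\boldsymbol x}H,\boldsymbol u_{m+1}-\boldsymbol x\rangle\ge s(1-b_{m+1})-s/5.
$$

Hence $b_{m+1}>1/2$ and $A_{m+1}\ge1$. By (18), the index $m+1$ is on, contradicting the definition of $m$. ∎

## Appendix F: Proof of Lemma 6

Treat the output as one extra query. Divide the queries into at most $T$ consecutive phases of length $q$.

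*A simulated run.* For $1\le j\le T$, obtain $h^{[j]}$ from $h$ as follows.

- Set $p_l=0$ and delete $\Psi(\tau_l)$ for $l\ge j$.
- Delete the summands of $h_3$ with index greater than $j$.
- Delete the summands of $h_4$ with index at least $j$.

Then $h^{[j]}(\cdot,\boldsymbol\xi)$ depends only on the $\boldsymbol u_l,\boldsymbol v_l$ with $l<j$ and on $\boldsymbol\xi_1,\ldots,\boldsymbol\xi_j$. In the simulated run, queries in phase $j$ are answered using $h^{[j]}$.

Call a phase-$j$ query with sample $\boldsymbol\xi^{(i)}$ *good* if

$$
b_l<\tfrac14,\qquad|\tau_l|<\eta_0,\qquad|a_l|<\tfrac18,\qquad\lambda\big|\langle\boldsymbol\xi^{(i)}_{l+1},\boldsymbol x_{l+1}\rangle\big|<\tfrac18\tag{20}
$$

for all $l\ge j$ for which the respective quantity is defined. Near a good query, $h$ and $h^{[j]}$ coincide. If all simulated queries are good, then by induction the simulated and actual runs are identical, and the output has $|\tau_T|<\eta_0$.

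It remains to bound the probability that a fixed simulated query in phase $j$ is not good. Let $\mathcal F_j$ be generated by the algorithm's random seed and by all $\boldsymbol u_l,\boldsymbol v_l,\boldsymbol\xi_l^{(i)}$ with $l<j$.

During phase $j$, the answers involve $\boldsymbol\xi_j^{(i)}$ for at most $q$ distinct indices $i$. Given $\boldsymbol u_j$, these vectors are independent and identically distributed, and none was involved in an earlier answer. We may therefore generate them, in order of first use, as copies $\boldsymbol\zeta_1,\ldots,\boldsymbol\zeta_q$ of $\boldsymbol\xi_j$. The query is determined by $\mathcal F_j$ and these copies, and $\mathcal F_j$ is independent of $(\boldsymbol u_j,\boldsymbol\zeta_1,\ldots,\boldsymbol\zeta_q)$.

*Directions not yet observed.* Each of the vectors $\boldsymbol v_l$ with $l\ge j$, and $\boldsymbol u_l$ and $\boldsymbol\xi_l^{(i)}$ with $l>j$, is uniform on the cube and independent of the query. By Lemma 8, each condition in (20) other than $b_j<1/4$ fails with probability at most $2\exp(-cd\min\{\eta_0^2,\lambda^{-2}\})$.

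*The direction being learned.* Given the copies, the coordinates of $\boldsymbol u_j$ remain independent. Let $\bar{\boldsymbol u}$ be its conditional mean, and let $S_r$ be the sum of the signs of the $r$-th coordinates of the copies. Bayes' rule gives

$$
\sqrt d\,\bar u_r=\tanh(S_r\operatorname{artanh}s).
$$

We have $\operatorname{artanh}s\le2s$ and $\mathbb ES_r^2\le q+q^2s^2\le2q$. The variables $d\bar u_r^2$ are therefore independent, lie in $[0,1]$, and have mean at most $8qs^2\le1/128$. By Lemma 8, $\mathbb P(\|\bar{\boldsymbol u}\|>1/8)\le2e^{-cd}$.

Conditionally on $\mathcal F_j$ and the copies, Lemma 8 also gives
$$\mathbb P(\langle\boldsymbol u_j-\bar{\boldsymbol u},\boldsymbol x_j\rangle\ge1/8)\le2e^{-d/128}.$$
Hence $\mathbb P(b_j\ge1/4)\le4e^{-cd}$.

A union bound over at most $Tq$ queries and $4T$ conditions proves the lemma for

$$
d\ge C(s^{-2}+\lambda^2+\eta_0^{-2})\ln(2Tq).\qquad∎
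$$

## Appendix G: Proof of Theorem 4

*Embedding in the spectral ball.* Let $N=3Td+2$. Split the rows of an $N\times3$ matrix into three groups whose sizes are the dimensions of the three balls. Let $\Pi$ extract the $i$-th group from the $i$-th column, for $i=1,2,3$.

The map $\Pi$ sends $\mathbb B_{sp}(N,3)$ into the product of the balls, because every column has norm at most one. It is onto, because columns with disjoint supports are orthogonal. Composition with $\Pi$ therefore preserves the Frank-Wolfe gap and the bounds of Lemma 4. The Frobenius diameter of $\mathbb B_{sp}(N,3)$ is $\sqrt{12}$, so $\mathcal C$ has diameter $R$.

*Scaling.* Put $C_1=48C_0/\alpha^3$ and $c_1=\alpha^4/C_1$, and choose

$$
\kappa=\frac\Delta{\sigma R},\qquad s=\frac{C_1\epsilon}{\sigma R},\qquad\lambda=\min\Big\{\frac{LR}\sigma,\ \frac{c_1\sigma R}\epsilon\Big\}.
$$

Then $\lambda s\le\alpha^4$. For $c\le c_1$, condition (8) gives $\lambda\ge\max\{\kappa,1/\kappa\}\ge1$. So (9) holds. Define

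$$
f(\boldsymbol X,\boldsymbol\xi)=-\frac{\sigma R}{12C_0}\,h\Big(\frac{\sqrt{12}}R\,\Pi\boldsymbol X,\ \boldsymbol\xi\Big).
$$

By Lemma 4, each loss is concave and smooth with constant $\sigma\lambda/R\le L$. The expected loss is smooth with constant $\sigma\kappa/R=\Delta/R^2$. The variance is at most $\sigma^2/12$ and the range is at most $\Delta/12$. By Lemma 1, Assumption 1 holds.

*Counting queries.* Since $\lambda\ge c_1\rho^2\sigma R/\epsilon$, (10) gives absolute constants $c',c''>0$ such that

$$
Tq\ge c'\kappa\sqrt\lambda\,s^{-5/2}\ge c''\,\frac{\rho\,\sigma^2R^2\Delta}{\epsilon^3}.
$$

Take $c<\min\{c_1,c''\}$. Then the algorithm makes fewer than $Tq$ queries. By Lemmas 5 and 6, its expected gap, averaged over the hidden vectors, is at least

$$
\frac12\cdot\frac{\sigma R}{12C_0}\cdot\alpha^3s=2\epsilon.
$$

Some fixed choice of the hidden vectors therefore has $\mathbb E\,g(\hat{\boldsymbol X})>\epsilon$. ∎
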